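\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbb E}
\newcommand{\Red}{\mathcal R}

\begin{document}

\title[Phase Retrieval with Redundancy Less Than Two]
{Phase Retrieval in $\ell_2(\RR)$ with Redundancy Less Than Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Phase retrieval in $\RR^n$ takes at least $2n-1$ vectors, so the redundancy it
requires tends to $2$. Botelho-Andrade, Casazza, Cheng, Haas and Tran did phase
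retrieval in $\ell_2(\RR)$ with three Riesz sequences, and asked whether two
Riesz bases are enough. We show that in $\ell_2$ the redundancy can be smaller
than that of two orthonormal bases. More precisely, we
\begin{enumerate}
\item construct three Riesz sequences of unit vectors whose union does phase
retrieval in $\ell_2(\RR)$ and has upper frame bound less than $1.99$,
\item show that unit norm $A$-tight frames doing phase retrieval in
$\ell_2(\RR)$ exist for every $A\ge 1.99$ and for no $A<4/3$,
\item prove that $2$ is the exact threshold for recovering self-adjoint
operators, so that every $A>2$ allows phase retrieval in $\ell_2(\CC)$.
\end{enumerate}
\end{abstract}

\maketitle

\section{Introduction}

A basic question about phase retrieval is how much redundancy is needed to make
up for the lost signs. In $\RR^n$ the answer was given in \cite{BCE}: the least
number of vectors is $2n-1$. Phase retrieval by general frames in infinite
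dimensions was studied in \cite{CCD}, and Botelho-Andrade, Casazza, Cheng, Haas
and Tran \cite{BCCHT} then examined which finite dimensional theorems remain
true in $\ell_2$. They proved that three Riesz sequences can do phase retrieval
\cite[Proposition 5.2]{BCCHT} and asked whether two Riesz bases can
\cite[Problem 5.1]{BCCHT}. Their family has redundancy at least $3$. Sampling of
bandlimited functions \cite{T,ADGT} gives an example made of two orthonormal
bases (see Section \ref{sec:main}). Its redundancy is $2$, the value predicted
by the finite dimensional count, and we know of no earlier example with less.
We will see that the prediction is wrong:
\begin{enumerate}
\item Three Riesz sequences with total redundancy less than $1.99$ do phase
retrieval in $\ell_2(\RR)$, even after finitely many vectors are deleted. This
is our main result, Theorem \ref{main}.
\item For every $A\ge1.99$ some unit norm $A$-tight frame does phase retrieval
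in $\ell_2(\RR)$ (Theorem \ref{tight}), while redundancy less than $4/3$ is
never enough (Theorem \ref{lower}).
\item Self-adjoint operators on real or complex $\ell_2$ can be recovered with
every redundancy above $2$ and with none below $2$ (Theorems \ref{injupper} and
\ref{injlower}).
\end{enumerate}
The exact threshold for real phase retrieval lies in $[4/3,1.99)$; we do not
determine it.

We first fix the terminology. All families of vectors are countable.

\begin{definition}
A family $\{x_i\}_{i\in I}$ in a Hilbert space $\HH$ is a {\bf frame} with
bounds $0<A\le B<\infty$ if
\[ A\|x\|^2\le\sum_{i\in I}|\langle x,x_i\rangle|^2\le B\|x\|^2
\qquad(x\in\HH).\]
It is $A$-{\bf tight} if $A=B$, and it is {\bf Bessel} with bound $B$ if the
second inequality holds. It is a {\bf Riesz sequence} if $\|\sum a_ix_i\|^2$ is
bounded above and below by positive multiples of $\sum|a_i|^2$. A finite frame
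for a space of dimension $n$ is {\bf full spark} if any $n$ of its vectors form
a basis.
\end{definition}

We use the standard fact that a Bessel family is a Riesz sequence exactly when
its analysis operator $x\mapsto(\langle x,x_i\rangle)_{i\in I}$ maps onto
$\ell_2(I)$.

\begin{definition}
A family $\{x_i\}_{i\in I}$ does {\bf phase retrieval} if the numbers
$|\langle x,x_i\rangle|$ determine each $x\in\HH$ up to a scalar of modulus one.
\end{definition}

Since vectors cannot be counted against dimensions in $\ell_2$, we measure size
by the upper redundancy of Bodmann, Casazza and Kutyniok \cite{BCK}.

\begin{definition}
The {\bf redundancy} of a family $X=\{x_i\}_{i\in I}$ of non-zero vectors is
\[ \Red(X)=\sup_{\|x\|=1}\ \sum_{i\in I}
\frac{|\langle x,x_i\rangle|^2}{\|x_i\|^2}.\]
\end{definition}

Rescaling the vectors does not change $\Red(X)$. A union of $k$ orthonormal
bases has redundancy $k$, and a unit norm $A$-tight frame has redundancy $A$.
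For $m$ vectors in dimension $n$, taking a trace gives $\Red(X)\ge m/n$, with
equality for unit norm tight frames. So by \cite{BCE},
\begin{equation}\label{finite}
\Red(X)\ge 2-\frac1n\quad\mbox{whenever $X$ does phase retrieval in }\RR^n.
\end{equation}

We write $P_F$ for the orthogonal projection onto $F$ and $xx^*$ for the
operator $y\mapsto\langle y,x\rangle x$. When no field is indicated, $\ell_2$
may be real or complex.

\section{Redundancy Bounds Which Hold in Infinite Dimensions}

In this section we show that part of \eqref{finite} survives in $\ell_2$. The
dimension count is replaced by the choice of a vector which is almost orthogonal
to the whole family.

\begin{lemma}\label{flat}
Let $\{x_i\}_{i\in I}$ be a Bessel family of unit vectors in $\ell_2$ and let
$\delta>0$. There is an infinite dimensional closed subspace $F$ with
$\|P_Fx_i\|\le\delta$ for all $i$.
\end{lemma}

\begin{proof}
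Let $M$ be a closed subspace of finite codimension and let $N\ge1$. For each
vector $z$ the set $J(z)=\{i:|\langle z,x_i\rangle|>1/N\}$ is finite. So we can
choose orthonormal $z_1,\ldots,z_N\in M$ with $z_k\perp x_i$ for all
$i\in J(z_1)\cup\cdots\cup J(z_{k-1})$. The sets $J(z_k)$ are then disjoint, and
the unit vector $z=N^{-1/2}\sum_kz_k\in M$ satisfies
$|\langle z,x_i\rangle|\le2/\sqrt N$ for all $i$. Using this repeatedly, choose
an orthonormal sequence $\{f_k\}_{k=1}^\infty$ with
$\sup_i|\langle f_k,x_i\rangle|\le\delta2^{-k}$, and let $F$ be its closed span.
\end{proof}

\subsection{Phase Retrieval}

The next theorem is due to Bownik, Casazza, Marcus and Speegle \cite{BCMS}, who
sharpened the solution of the Kadison--Singer problem in \cite{MSS}. The real
case follows from the complex case by complexification.

\begin{theorem}[\cite{BCMS}]\label{bcms}
A Bessel family with bound $1$ and $\inf_i\|x_i\|^2>3/4$ can be partitioned into
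two Riesz sequences.
\end{theorem}

\begin{theorem}\label{lower}
If $X$ does phase retrieval in $\ell_2$, then $\Red(X)\ge4/3$.
\end{theorem}

\begin{proof}
Suppose $X=\{x_i\}_{i\in I}$ consists of unit vectors and $B=\Red(X)<4/3$.
Choose $\delta>0$ with $(1-\delta^2)/B>3/4$, and use Lemma \ref{flat} to find a
unit vector $e$ with $|\langle e,x_i\rangle|\le\delta$ for all $i$. Put
$y_i=P_{e^\perp}x_i$. Theorem \ref{bcms} applies to $\{y_i/\sqrt B\}$ and gives
a partition $I=I_1\cup I_2$ for which each $\{y_i\}_{i\in I_k}$ is a Riesz
sequence in $e^\perp$. Hence there are $w_k\in e^\perp$ with
$\langle w_k,y_i\rangle=-\langle e,x_i\rangle$ for $i\in I_k$. Then $u_k=e+w_k$
is orthogonal to $x_i$ for $i\in I_k$, and so
\[ |\langle u_1+u_2,x_i\rangle|=|\langle u_1-u_2,x_i\rangle|\qquad(i\in I).\]
But $\langle u_1+u_2,e\rangle=2$ and $\langle u_1-u_2,e\rangle=0$, so $X$ fails
phase retrieval.
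\end{proof}

\subsection{Injective Families}

The following stronger property was studied in \cite{BCCT}.

\begin{definition}
A family $\{x_i\}_{i\in I}$ is {\bf injective} if $T=0$ is the only self-adjoint
Hilbert--Schmidt operator with $\langle Tx_i,x_i\rangle=0$ for all $i$.
\end{definition}

Taking $T=xx^*-yy^*$ shows that injective families do phase retrieval. For these
families redundancy $2$ is necessary.

\begin{theorem}\label{injlower}
If $X$ is injective in $\ell_2$, then $\Red(X)\ge2$.
\end{theorem}

\begin{proof}
Suppose $X=\{x_i\}_{i\in I}$ consists of unit vectors and $B=\Red(X)<2$. Choose
$0<\delta<1$ with $B'=B/(1-\delta^2)<2$, and take $e$ and $y_i$ as in the last
proof. The unit vectors $z_i=y_i/\|y_i\|$ are Bessel with bound $B'$. Thus the
symmetric matrix $M=(|\langle z_i,z_k\rangle|^2)_{i,k}$ has ones on the
diagonal, and the remaining entries of each column add up to at most $B'-1<1$.
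It follows that $M$ is invertible on real $\ell_1(I)$. The numbers
$d_i=|\langle e,x_i\rangle|^2/\|y_i\|^2$ are summable, so $Mc=d$ for some real
$c\in\ell_1(I)$. The self-adjoint trace class operator
$T=\sum_kc_kz_kz_k^*-ee^*$ satisfies $Te=-e$ and
\[ \langle Tx_i,x_i\rangle=\|y_i\|^2(Mc)_i-|\langle e,x_i\rangle|^2=0
\qquad(i\in I).\qedhere\]
\end{proof}

\section{Lifting and Full Spark}

Here we prepare the two finite dimensional pieces of our construction. In this
section and the next the scalars are real, and
\[ \tau=0.82.\]

\subsection{Lifting Seven Vectors in $\RR^4$}

For $\xi\in\RR^4$ let
\[ \lambda_k(\xi)=\xi_k\quad(1\le k\le4),\qquad
\lambda_{4+k}(\xi)=\xi_k-\xi_{k+1}\quad(1\le k\le3),\]
and
\[ p(\xi)=\xi_1+\xi_4,\qquad q(\xi)=\xi_1-\xi_4.\]
In the language of \cite[Section 4]{BCCHT}, we lift the seven functionals
$\lambda_i$ by adjoining the coordinates
\[ (\zeta_1,\ldots,\zeta_7)=(0,0,0,0,1,1,1).\]
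The lifted functionals on $\RR^4\oplus\RR$ are
$(\xi,s)\mapsto\lambda_i(\xi)+\zeta_is$. There are too few of them to do phase
retrieval in $\RR^5$, but we can control the way in which they fail.

\begin{lemma}\label{lift}
Let $\xi,\xi'\in\RR^4$ and let $s,s'$ be non-zero real numbers such that
\[ \big(\lambda_i(\xi)+\zeta_is\big)\big(\lambda_i(\xi')+\zeta_is'\big)=0
\qquad(1\le i\le7).\]
Then
\begin{enumerate}
\item $|q(\xi)|\le|p(\xi)|+6|s|$ and $|q(\xi')|\le|p(\xi')|+6|s'|$;
\item $|q(\xi)|\le6|s|$ or $|q(\xi')|\le6|s'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=\{i:\lambda_i(\xi)+\zeta_is=0\}$. Join $k$ to $k+1$ whenever $4+k\in Z$.
This divides $\{1,2,3,4\}$ into $4-|Z\cap\{5,6,7\}|$ intervals, and inside each
interval $\xi_{k+1}=\xi_k+s$. Since $s\ne0$, an interval contains at most one
$k$ with $\xi_k=0$. Call an interval free if it contains no such $k$, and let
$r$ be the number of free intervals. Then $|Z|=4-r$, and $|\xi_k|\le3|s|$ for
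every $k$ outside the free intervals.

Define $Z'$ and $r'$ in the same way from $(\xi',s')$. By hypothesis
$|Z|+|Z'|\ge7$, so $r+r'\le1$. If $r=0$, then $|q(\xi)|\le6|s|$. Suppose $r=1$.
If the free interval contains both $1$ and $4$, then $|q(\xi)|=3|s|$. Otherwise
$|\xi_1|\le3|s|$ or $|\xi_4|\le3|s|$, and the identities
$q(\xi)=2\xi_1-p(\xi)=p(\xi)-2\xi_4$ give $|q(\xi)|\le|p(\xi)|+6|s|$. The same
reasoning applies to $\xi'$. This proves (1), and (2) holds because $r=0$ or
$r'=0$.
\end{proof}

Next we weight the functionals so that they have nearly equal size. Let
\[ (\omega_1,\ldots,\omega_7)=(138,143,143,138,100,102,100),\]
and let $E$ be the Hilbert space $\RR^4$ with the norm
\[ \|\xi\|^2=\sum_{i=1}^7\omega_i\lambda_i(\xi)^2.\]
Since $\|\xi\|^2\ge138(\xi_1^2+\xi_4^2)=69\big(p(\xi)^2+q(\xi)^2\big)$, both $p$
and $q$ have norm at most $1/8$ on $E$. We also put
\[ Q(\xi)=\|\xi\|^2+\tfrac{177}{2}\,p(\xi)^2,\qquad
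h=\tfrac1{18}(9,2,-2,-9).\]

\begin{lemma}\label{weights}
The following hold.
\begin{enumerate}
\item $p(h)=0$, $q(h)=1$, $\|h\|<11$ and $\tau\|h\|^2<177/2$.
\item For each $1\le i\le 7$ there is $\xi\in E$ with $Q(\xi)=1$ and
$\omega_i\lambda_i(\xi)^2>0.503$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|h\|^2=34932/324<107.82$ and $0.82\cdot107.82<88.5$, which gives (1).

For (2), write $\xi=(a+c,\,b+d,\,b-d,\,a-c)$. Then
\[ \tfrac12Q(\xi)=\big(415a^2-200ab+243b^2\big)+\big(238c^2-200cd+447d^2\big).\]
The matrices of these two binary forms have the inverses
\[ \frac1{90845}\begin{pmatrix}243&100\\100&415\end{pmatrix},\qquad
\frac1{96386}\begin{pmatrix}447&100\\100&238\end{pmatrix}.\]
In the new coordinates $\lambda_1,\lambda_4$ are $a\pm c$;
$\lambda_2,\lambda_3$ are $b\pm d$; $\lambda_5,\lambda_7$ are $(c-d)\pm(a-b)$;
and $\lambda_6=2d$. For a positive definite matrix $M$, the maximum of
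$(v^Tz)^2$ subject to $2z^TMz=1$ is $\frac12v^TM^{-1}v$. So the maximum of
$\omega_i\lambda_i^2$ on $\{Q=1\}$ equals
\begin{align*}
\frac{138}2\Big(\frac{243}{90845}+\frac{447}{96386}\Big)&=0.5045\ldots
&&(i=1,4),\\
\frac{143}2\Big(\frac{415}{90845}+\frac{238}{96386}\Big)&=0.5031\ldots
&&(i=2,3),\\
\frac{100}2\Big(\frac{458}{90845}+\frac{485}{96386}\Big)&=0.5036\ldots
&&(i=5,7),\\
\frac{102}2\cdot\frac{4\cdot238}{96386}&=0.5037\ldots&&(i=6).\qedhere
\end{align*}
\end{proof}

\subsection{Full Spark Frames Which Cannot Be Shared}

We need a Parseval frame which cannot be divided between two vectors so that
each keeps nearly all of its energy. Random vectors have this property. The
Gaussian computation below is a familiar one from the study of stable phase
retrieval; compare \cite{EM}.

\begin{lemma}\label{gauss}
Let $Y$ be a real Hilbert space of finite dimension $D\ge2$ and let $\delta>0$.
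There is a full spark $1$-tight frame $\{c_g\}_{g=1}^N$ for $Y$ with
$\|c_g\|\le\delta$ for all $g$ and
\[ \sum_{g=1}^N\max\big\{\langle y,c_g\rangle^2,\langle z,c_g\rangle^2\big\}
\le2\tau\quad\mbox{whenever }\|y\|=\|z\|=1.\]
\end{lemma}

\begin{proof}
Let $\theta_1,\theta_2,\ldots$ be independent and uniformly distributed on the
sphere of radius $\sqrt D$, and put
$F_{y,z}(\theta)=\max\{\langle y,\theta\rangle^2,\langle z,\theta\rangle^2\}$.
This is homogeneous of degree two in $\theta$, so
$\EE F_{y,z}(\theta_1)=\EE F_{y,z}(\gamma)$ for a standard Gaussian vector
$\gamma$. If $y,z$ are unit vectors, then $y+z\perp y-z$, and therefore
\[ \EE F_{y,z}(\gamma)
=1+\tfrac12\EE|\langle y+z,\gamma\rangle\langle y-z,\gamma\rangle|
=1+\tfrac1\pi\|y+z\|\|y-z\|\le1+\tfrac2\pi.\]
On pairs of unit vectors, the functions $(y,z)\mapsto F_{y,z}(\theta_g)$ have a
common Lipschitz constant. The law of large numbers on a countable dense set of
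pairs thus gives uniform convergence of their averages. So almost surely
\[ \limsup_{N\to\infty}\mu_N\le1+\tfrac2\pi<1.637<2\tau,\quad\mbox{where }
\mu_N=\sup_{\|y\|=\|z\|=1}\frac1N\sum_{g=1}^NF_{y,z}(\theta_g).\]
Almost surely we also have $S_N=\frac1N\sum_{g=1}^N\theta_g\theta_g^*\to I$, and
any $D$ of the $\theta_g$ are linearly independent. Fix such an outcome. For
$N\ge D$ the vectors $c_g=N^{-1/2}S_N^{-1/2}\theta_g$, $1\le g\le N$, form a
full spark $1$-tight frame. They satisfy $\|c_g\|^2\le\|S_N^{-1}\|D/N$, and the
sum in the statement is at most $\|S_N^{-1}\|\mu_N$. Any large $N$ will do.
\end{proof}

\section{A Redundancy Bound Which Fails in Infinite Dimensions}\label{sec:main}

The three Riesz sequences of \cite[Proposition 5.2]{BCCHT} are square summable
perturbations of a single orthonormal sequence, so their union has redundancy at
least $3$. It is known that redundancy $2$ can be reached by sampling at twice
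the Nyquist rate; see Thakur \cite{T} and \cite{ADGT}. Indeed, let
$f,g\in L_2(\RR)$ be real with spectrum in $[-\pi,\pi]$ and let $|f|=|g|$ on
$\frac12\ZZ$. Then $f^2-g^2$ vanishes by the sampling theorem, and $f=\pm g$ by
analyticity. The evaluations on $\ZZ$ and on $\ZZ+\frac12$ are two orthonormal
bases, so this example already answers \cite[Problem 5.1]{BCCHT}. Density above
$2$ is also the hypothesis for sign retrieval in Gaussian shift-invariant spaces
\cite{G}. All of this agrees with the limit of \eqref{finite} as $n\to\infty$.
Nevertheless, the limiting inequality is false.

\begin{theorem}\label{main}
There is a frame $X$ of unit vectors for $\ell_2(\RR)$ such that
\begin{enumerate}
\item $\Red(X)<1.99$;
\item $X$ does phase retrieval, and still does so after any finite number of its
vectors are deleted;
\item $X$ is the union of three Riesz sequences.
\end{enumerate}
\end{theorem}

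The idea is to take an orthogonal sum of copies of $E$, arranged in levels, and
to pass to a subspace on which the values of $p$ on each level are determined by
the values of $q$ on the next. Lemma \ref{weights} keeps the redundancy below
$2$ on this subspace. If phase retrieval fails, there are two non-zero vectors
whose frame coefficients have disjoint supports. By Lemma \ref{lift} they must
divide the copies of $E$ between them. Lemma \ref{gauss} then prevents the
product of their sizes from decaying from level to level, which is impossible
for square summable sequences.

\subsection{The Construction}

Let $\varepsilon=10^{-4}$ and $\eta_j=\varepsilon2^{-j}$ for $j\ge0$. We define
spaces $Y_{j-1}$ and vectors $\{c_{j,g}\}_{g=1}^{N_j}\subset Y_{j-1}$ by
induction. Start with $Y_0=\{0\}$, $N_1=1$ and $c_{1,1}=0$. Given
$N_1,\ldots,N_j$, let
\[ Y_j=\RR^{N_j}\oplus\big(E^{N_1}\oplus\cdots\oplus E^{N_j}\big),\]
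and let $\{c_{j+1,g}\}_{g=1}^{N_{j+1}}$ be a frame for $Y_j$ given by Lemma
\ref{gauss}, with
\begin{equation}\label{small}
2(\dim Y_j)\,\|c_{j+1,g}\|^2\le\eta_j^6\quad\mbox{for all }g.
\end{equation}

Consider sequences $w=(w_j)_{j\ge1}$ with $w_j=(w_{j,g})_{g=1}^{N_j}\in E^{N_j}$.
We call $w_j$ the $j$-th {\bf level} of $w$. Put $y_0(w)=0$, and for $j\ge1$ put
\begin{gather*}
\Pi_jw=(w_1,\ldots,w_j),\qquad p_j(w)=\big(p(w_{j,g})\big)_{g=1}^{N_j},\\
y_j(w)=\big(p_j(w),\ \eta_j\Pi_jw\big)\in Y_j,\qquad
s_{j,g}(w)=\eta_{j-1}^3\langle y_{j-1}(w),c_{j,g}\rangle.
\end{gather*}
Note that $y_j(w)$ depends only on the first $j$ levels. Let
$K=\bigoplus_{j\ge1}E^{N_j}$ be the Hilbert space of square summable sequences.
For $w\in K$ we have $\|y_j(w)\|^2\le\|w_j\|^2/64+\eta_j^2\|w\|^2$, so
\begin{equation}\label{ybound}
\|y_j(w)\|\le\|w\|\qquad\mbox{and}\qquad\lim_{j\to\infty}\|y_j(w)\|=0.
\end{equation}

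Our Hilbert space $\HH$ is the closed subspace of all $w\in K$ such that
\begin{equation}\label{H}
\sum_{g=1}^{N_j}q(w_{j,g})\,c_{j,g}=\sqrt\tau\,y_{j-1}(w)
\quad\mbox{for all }j\ge1.
\end{equation}
For $j\ge1$, $1\le g\le N_j$ and $1\le i\le7$, define $x_{j,g,i}\in\HH$ by
\begin{equation}\label{frame}
\langle w,x_{j,g,i}\rangle
=\sqrt{\omega_i}\,\big(\lambda_i(w_{j,g})+\zeta_is_{j,g}(w)\big)
\qquad(w\in\HH),
\end{equation}
and let $X_0=\{x_{j,g,i}\}$.

\subsection{Redundancy}

\begin{proposition}\label{red}
The family $X_0$ is a frame for $\HH$, the norms of its vectors are bounded away
from zero, and $\Red(X_0)<1.99$.
\end{proposition}

\begin{proof}
The map $w\mapsto(\sqrt{\omega_i}\lambda_i(w_{j,g}))_{j,g,i}$ is an isometry.
By \eqref{ybound},
\[ \sum_{j,g,i}\omega_i\zeta_i^2s_{j,g}(w)^2
=302\sum_{j\ge1}\eta_j^6\|y_j(w)\|^2\le\varepsilon^2\|w\|^2.\]
So $X_0$ is a frame with bounds $(1-\varepsilon)^2$ and $(1+\varepsilon)^2$.

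Fix $(j,g,i)$. We bound $\|x_{j,g,i}\|$ from below by testing against a suitable
$w\in\HH$. Take $\xi$ from Lemma \ref{weights}(2), and note that $\|\xi\|\le1$.
Set $w_k=0$ for $k<j$, and define successively
\begin{align*}
w_{j,g'}&=\delta_{g,g'}\,\xi-q(\xi)\langle c_{j,g},c_{j,g'}\rangle h,\\
w_{k+1,g'}&=\sqrt\tau\,\langle y_k(w),c_{k+1,g'}\rangle h\qquad(k\ge j).
\end{align*}
Since $q(h)=1$ and the frames are $1$-tight, \eqref{H} holds on every level; on
the levels up to $j$ both sides are zero. Since $p(h)=0$, we have
$\|p_j(w)\|=|p(\xi)|$ and $p_k(w)=0$ for $k>j$.

The terms containing $h$ on level $j$ form a vector of norm
$|q(\xi)|\,\|c_{j,g}\|\,\|h\|$, which is at most $\varepsilon$ by \eqref{small}.
Hence $\|\Pi_jw\|\le\|\xi\|+\varepsilon$. For $k\ge j$, Lemma \ref{weights}(1)
gives
\begin{align*}
\|\Pi_{k+1}w\|^2&=\|\Pi_kw\|^2+\tau\|h\|^2\|y_k(w)\|^2\\
&\le(1+89\eta_k^2)\|\Pi_kw\|^2+\tfrac{177}2\|p_k(w)\|^2.
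\end{align*}
Iterating, and using $Q(\xi)=1$ and $\sum_{k\ge1}\eta_k^2=\varepsilon^2/3$, we
get
\[ \|w\|^2\le\Big((\|\xi\|+\varepsilon)^2+\tfrac{177}2p(\xi)^2\Big)
\prod_{k\ge j}(1+89\eta_k^2)\le(1+\varepsilon)^2e^{30\varepsilon^2}.\]
In particular $w\in\HH$. Now $y_{j-1}(w)=0$, so $s_{j,g}(w)=0$. Also
$\|w_{j,g}-\xi\|\le\varepsilon$, and $\sqrt{\omega_i}\lambda_i$ has norm at most
one on $E$. Therefore
$|\langle w,x_{j,g,i}\rangle|\ge\sqrt{0.503}-\varepsilon$, and
\[ \|x_{j,g,i}\|^2\ge
\frac{(\sqrt{0.503}-\varepsilon)^2}{(1+\varepsilon)^2e^{30\varepsilon^2}}
>0.5027.\]
Thus $\Red(X_0)\le(1+\varepsilon)^2/0.5027<1.99$.
\end{proof}

\subsection{Phase Retrieval}

\begin{proposition}\label{pr}
Let $u,v\in\HH$ and suppose $\langle u,x\rangle\langle v,x\rangle=0$ for all but
finitely many members $x$ of $X_0$. Then $u=0$ or $v=0$.
\end{proposition}

\begin{proof}
If not, we may assume $\|u\|=\|v\|=1$. Choose $j_0\ge1$ so that
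$\Pi_{j_0}u\ne0$, $\Pi_{j_0}v\ne0$, and no exceptional vector belongs to a level
above $j_0$. Put
\[ \alpha_j=\|y_j(u)\|,\qquad\beta_j=\|y_j(v)\|.\]
For $j\ge j_0$ these numbers lie in $(0,1]$. We claim that
\begin{equation}\label{step}
\alpha_j\beta_j\le\alpha_{j+1}\beta_{j+1}+19\eta_j^3\qquad(j\ge j_0).
\end{equation}

Fix $j\ge j_0$. For $1\le g\le N_{j+1}$ let
\[ a_g=\alpha_j^{-1}\langle y_j(u),c_{j+1,g}\rangle,\qquad
b_g=\beta_j^{-1}\langle y_j(v),c_{j+1,g}\rangle.\]
Then $\sum a_g^2=\sum b_g^2=1$, and
\[ s_{j+1,g}(u)=\eta_j^3\alpha_ja_g,\qquad s_{j+1,g}(v)=\eta_j^3\beta_jb_g.\]
Let $G_0=\{g:a_gb_g=0\}$. Full spark gives $|G_0|\le2\dim Y_j$, so by
\eqref{small},
\begin{equation}\label{bad}
\sum_{g\in G_0}a_g^2\le\eta_j^6,\qquad\sum_{g\in G_0}b_g^2\le\eta_j^6.
\end{equation}
For $g\notin G_0$, formula \eqref{frame} shows that Lemma \ref{lift} applies to
the pairs $(u_{j+1,g},s_{j+1,g}(u))$ and $(v_{j+1,g},s_{j+1,g}(v))$. So the
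indices outside $G_0$ can be partitioned into sets $G_1$ and $G_2$ such that for
$g\in G_1$,
\[ |q(u_{j+1,g})|\le|p(u_{j+1,g})|+6\eta_j^3|a_g|,\qquad
|q(v_{j+1,g})|\le6\eta_j^3|b_g|,\]
and for $g\in G_2$,
\[ |q(u_{j+1,g})|\le6\eta_j^3|a_g|,\qquad
|q(v_{j+1,g})|\le|p(v_{j+1,g})|+6\eta_j^3|b_g|.\]
Let $\sigma_1=(\sum_{G_1}a_g^2)^{1/2}$ and $\sigma_2=(\sum_{G_2}b_g^2)^{1/2}$.
Both are at most one. As $G_1$ and $G_2$ are disjoint, Lemma \ref{gauss} gives
\begin{equation}\label{share}
\sigma_1\sigma_2\le\tfrac12(\sigma_1^2+\sigma_2^2)
\le\tfrac12\sum_g\max\{a_g^2,b_g^2\}\le\tau.
\end{equation}

Now write \eqref{H} for $u$ on level $j+1$ and take the inner product with
$y_j(u)/\alpha_j$. This gives $\sqrt\tau\alpha_j=\sum_gq(u_{j+1,g})a_g$. Since
$\sum_gq(u_{j+1,g})^2\le1$, the indices in $G_0$ contribute at most $\eta_j^3$,
by \eqref{bad} and the Cauchy--Schwarz inequality. Using
$\|p_{j+1}(u)\|\le\alpha_{j+1}$, we obtain
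\[ \sqrt\tau\,\alpha_j\le\eta_j^3+\sum_{g\in G_1}|p(u_{j+1,g})||a_g|
+6\eta_j^3\sum_ga_g^2\le\sigma_1\alpha_{j+1}+7\eta_j^3.\]
In the same way, $\sqrt\tau\,\beta_j\le\sigma_2\beta_{j+1}+7\eta_j^3$.
Multiplying these inequalities and using \eqref{share},
\[ \tau\alpha_j\beta_j\le\tau\alpha_{j+1}\beta_{j+1}+14\eta_j^3+49\eta_j^6.\]
Since $49\eta_j^3<1$ and $15/\tau<19$, this proves \eqref{step}.

By \eqref{ybound}, $\alpha_k\beta_k\to0$. Adding the inequalities \eqref{step}
from $j$ onward therefore gives
\[ \eta_j^2\,\|\Pi_ju\|\,\|\Pi_jv\|\le\alpha_j\beta_j
\le19\sum_{k\ge j}\eta_k^3\le22\eta_j^3\qquad(j\ge j_0).\]
So $\|\Pi_ju\|\|\Pi_jv\|\le22\eta_j\to0$. But this product tends to
$\|u\|\|v\|=1$, a contradiction.
\end{proof}

\subsection{Three Riesz Sequences}

\begin{proposition}\label{riesz}
If $I$ is one of the sets $\{2,3,4\}$, $\{1,5,6\}$, $\{7\}$, then the vectors
$x_{j,g,i}$ with $i\in I$ form a Riesz sequence.
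\end{proposition}

\begin{proof}
Choose $f,f'\in E$ from the following table.
\[ \begin{array}{c|c|c}
I&f&f'\\ \hline
\{2,3,4\}&(1,0,0,0)&(0,0,0,0)\\
\{1,5,6\}&(0,0,0,-1)&(0,-1,-2,0)\\
\{7\}&(1,0,0,0)&(0,0,1,0)
\end{array}\]
In each case $\lambda_i(f)=0$ and $\lambda_i(f')=\zeta_i$ for $i\in I$, while
$q(f)=|p(f)|=1$, $p(f')=q(f')=0$, $\|f\|^2=238$ and $\|f'\|<37$. So the vectors
$f_j=\sqrt\tau f-\eta_j^3f'$ satisfy
\[ q(f_j)=|p(f_j)|=\sqrt\tau,\qquad\|f_j\|\le15,\qquad
\lambda_i(f_j)+\zeta_i\eta_j^3=0\quad(i\in I).\]
The functionals $\{\lambda_i\}_{i\in I}$ are independent and vanish at $f$, so
they remain independent when $q$ is added. Hence there is a linear map
$R:\RR^I\to\ker q\subset E$ with $\sqrt{\omega_i}\lambda_i(Rt)=t_i$ for
$t\in\RR^I$ and $i\in I$.

We show that the analysis operator is onto. Let $d=(d_{j,g})$ be square
summable, with $d_{j,g}\in\RR^I$. Define $w$ one level at a time by
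\[ w_{j,g}=Rd_{j,g}+\langle y_{j-1}(w),c_{j,g}\rangle f_{j-1}.\]
Then \eqref{H} holds, and for $i\in I$ the right side of \eqref{frame} is the
$i$-th coordinate of $d_{j,g}$. It remains to check that $w\in K$. Let
$T_J=(\sum_{j\le J}\|y_j(w)\|^2)^{1/2}$ and $C=\|R\|\|d\|$. By the triangle
inequality,
\[ \|\Pi_Jw\|\le C+15T_J,\qquad
\Big(\sum_{j\le J}\|p_j(w)\|^2\Big)^{1/2}\le C+\sqrt\tau\,T_J.\]
The definition of $y_j$ now gives
\[ T_J\le C+\sqrt\tau\,T_J+\varepsilon\|\Pi_Jw\|
\le2C+(\sqrt\tau+15\varepsilon)T_J.\]
Since $\sqrt\tau+15\varepsilon<1$, the numbers $T_J$ are bounded. So are the
numbers $\|\Pi_Jw\|$, and $w\in K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The separable space $\HH$ contains an infinite Bessel family with norms bounded
away from zero. It is therefore infinite dimensional, and we identify it with
$\ell_2(\RR)$. Let $X$ be obtained by normalizing the vectors of $X_0$. The
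normalizing factors are bounded above and below, so $X$ is a frame, and (1) and
(3) follow from Propositions \ref{red} and \ref{riesz}. For (2), suppose
$|\langle y,x\rangle|=|\langle z,x\rangle|$ for all but finitely many $x\in X$.
Proposition \ref{pr} applies to $u=y+z$ and $v=y-z$, and gives $y=\pm z$.
\end{proof}

\begin{remark}
The example in \cite[Proposition 5.2]{BCCHT} is assembled from families which do
phase retrieval in larger and larger finite dimensional subspaces. By
\eqref{finite}, every such construction has redundancy at least $2$. In
contrast, no subfamily of our frame does phase retrieval in its own span when
that span has finite dimension $n\ge100$. By Theorem \ref{injlower}, our frame
is not injective either.
\end{remark}

\section{Tight Frames Which do Phase Retrieval in $\ell_2$}

To pass to unit norm tight frames we use a theorem of Dykema, Freeman,
Kornelson, Larson, Ordower and Weber.

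\begin{theorem}[{\cite[Theorem 2]{DFKLOW}}]\label{sum}
A bounded positive operator on real or complex $\ell_2$ whose essential norm is
greater than one is a strongly convergent sum of orthogonal projections.
\end{theorem}

By splitting the projections, we may take them all to have rank one.

\begin{lemma}\label{complete}
Let $X$ do phase retrieval in $\ell_2$ and let $A>\Red(X)$. Then some unit norm
$A$-tight frame does phase retrieval in $\ell_2$. If $X$ is injective, this
frame can be chosen injective.
\end{lemma}

\begin{proof}
We may assume $X=\{x_i\}$ consists of unit vectors. Note that $A>\Red(X)\ge1$.
Choose $\delta,t\in(0,1)$ with $\Red(X)\le A(1-\delta^2)$ and $A(1-t^2)>1$. Take
$F$ from Lemma \ref{flat} and let $L=P_{F^\perp}+tP_F$. Since $L$ is invertible,
the unit vectors $z_i=Lx_i/\|Lx_i\|$ do phase retrieval, and they are injective
if $X$ is. As $\|Lx_i\|^2\ge1-\delta^2$, the operator $S=\sum_iz_iz_i^*$
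satisfies $S\le AL^2$. Thus
\[ AI-S\ge A(1-t^2)P_F,\]
so $AI-S$ is positive and has essential norm greater than one. By Theorem
\ref{sum}, $AI-S=\sum_kf_kf_k^*$ for some unit vectors $f_k$. The family
$\{z_i\}\cup\{f_k\}$ is the required frame.
\end{proof}

\begin{theorem}\label{tight}
For every $A\ge1.99$ there is a unit norm $A$-tight frame which does phase
retrieval in $\ell_2(\RR)$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{complete} to the frame of Theorem \ref{main}.
\end{proof}

We next show that the constant in Theorem \ref{injlower} is sharp. Injective
frames with norms bounded below were constructed in \cite[Theorem 3.24]{BCCT},
and our construction is in the same spirit. The device of adding very small test
vectors to a well conditioned system appears in \cite[Proposition 2.9]{CCD}. In
\cite{LOPT}, the intensities against a dense set of test vectors are likewise
obtained from the difference of two measurements.

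\begin{theorem}\label{injupper}
For every $A>2$ there is an injective unit norm $A$-tight frame for $\ell_2$,
over $\RR$ and over $\CC$.
\end{theorem}

\begin{proof}
Choose $n$ with $2+1/n<A$, and write $\ell_2=\bigoplus_{j\ge1}H_j$ with
$\dim H_j=n$. Let $\{e_{j,k}\}_{k=1}^n$ be an orthonormal basis of $H_j$. Let
$\{v_{j,k}\}_{k=0}^n\subset H_j$ be a regular simplex, scaled so that
\[ \sum_{k=0}^nv_{j,k}=0,\qquad\sum_{k=0}^nv_{j,k}v_{j,k}^*=P_{H_j},\qquad
\|v_{j,k}\|^2=\frac n{n+1}.\]
Let $\{z_j\}_{j\ge1}$ be dense in the unit sphere of $\ell_2$. For $0<t<1/2$ put
$u_{j,k}=v_{j,k}+t2^{-j}z_j$ and $X=\{e_{j,k}\}\cup\{u_{j,k}\}$. Then
\[ \sum_{k=0}^nu_{j,k}u_{j,k}^*-\sum_{k=1}^ne_{j,k}e_{j,k}^*
=(n+1)t^24^{-j}\,z_jz_j^*.\]
So if a bounded self-adjoint $T$ has $\langle Tx,x\rangle=0$ for all $x\in X$,
then $\langle Tz_j,z_j\rangle=0$ for all $j$, and $T=0$. Thus $X$ is injective.
The family $\{v_{j,k}\}$ is $1$-tight and
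$\sum_{j,k}\|u_{j,k}-v_{j,k}\|^2\le(n+1)t^2$. Hence
\[ \Red(X)\le1+\left(\frac{1+t\sqrt{n+1}}{\sqrt{n/(n+1)}-t}\right)^2.\]
The right side tends to $2+1/n$ as $t\to0$. Choose $t$ so that it is less than
$A$, and apply Lemma \ref{complete}.
\end{proof}

Phase retrieval in $\CC^n$ is known to require at least $4n-O(\log n)$ vectors
\cite{HMW}, and the scheme of \cite{PYB} for complex bandlimited functions works
at four times the Nyquist rate. Two unitary operators suffice on a non-atomic
$L_2$ space \cite{LOPT}, but those measurements are not frame coefficients, and
two orthonormal bases never do phase retrieval in $\ell_2(\CC)$ \cite{CHST}.
Theorem \ref{injupper} shows that any larger redundancy is enough.

\begin{corollary}\label{complex}
For every $A>2$ there is a unit norm $A$-tight frame which does phase retrieval
in $\ell_2(\CC)$.
\end{corollary}

\section{Redundancy Bounds Which are not Known}

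Let $r_\RR$ and $r_\CC$ be the infimum of $\Red(X)$ over all families doing
phase retrieval in $\ell_2(\RR)$ and $\ell_2(\CC)$ respectively. By Lemma
\ref{complete}, these numbers do not change if only unit norm tight frames are
allowed. The finite dimensional counts suggest the values $2$ and $4$. We have
proved
\[ \frac43\le r_\RR<1.99,\qquad\frac43\le r_\CC\le2.\]
The constant $1.99$ comes from one particular block of seven vectors and has not
been optimized.

\begin{problem}
What is the value of $r_\RR$?
\end{problem}

Lemma \ref{lift} enters our proof through the fact that equal moduli differ only
by a sign, so the argument does not apply to complex phase retrieval.

\begin{problem}
Is $r_\CC<2$?
\end{problem}

\end{document}
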